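\documentclass[journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}
\title{Achievability Bounds on Binary Unequal Error Protection Codes Beyond the Volume Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the Gilbert--Varshamov (GV) bound for binary unequal error protection (UEP) codes with any number of levels. For two levels and an explicit range of parameters, our rates exceed anything obtainable by adding up the volumes of forbidden neighborhoods. When the less protected message has rate in $(0,1)$ and relative distance zero, we find the exact distance up to which the other message can have positive rate, and show that its optimal rate vanishes quadratically there. We also prove that UEP asymptotically outperforms time-sharing (TS) of arbitrary codes, including optimal ones, whenever all rates and at least one relative distance are positive.
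\end{abstract}

\section{Introduction}\label{s1}
\subsection{Unequal Error Protection}
A codeword often carries several messages of different importance, such as control information and payload. Time-sharing (TS) gives each message its own block of coordinates. An unequal error protection (UEP) code encodes the messages jointly and guarantees a separate minimum distance for each. The basic questions are how large such a code can be and when it is better than TS.

Linear UEP codes go back to \cite{MW,DR,BK}. Upper and lower rate bounds for two message sets were given by Bassalygo, Zinov'ev, Zyablov, Pinsker and Poltyrev \cite{BZZPP}. Linear and direct-sum codes were then treated in \cite{Katsman,KLWY,BP}, and further converse bounds appear in \cite{BL,BS}. A parallel line of work studies the error exponents of superposition codes \cite{Bergmans} on broadcast channels \cite{KS,AWM}. Improvements of the ordinary binary Gilbert--Varshamov (GV) bound, such as \cite{JV,YZ,Saglam}, gain polynomial factors and do not change the asymptotic rate.

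Our starting point is the work of Yao, Yuan, Li, Zhang, Wang, Yan and Ma \cite{Yao}. They proved a GV bound for any number of levels and refined it for two levels. Under additional conditions on the parameters, they also obtained a rate gain over TS of two codes on the GV bound. Their constructions are greedy: new codewords are added as long as the neighborhoods of the old ones are too small to fill the space.

In this paper we prove the following results, all for binary codes.
\begin{enumerate}
\item We give two multi-level achievability bounds. Theorem \ref{greedy} contains the main theorem of \cite{Yao} at every length. Theorem \ref{tree} is a superposition bound that is not limited by the volume of the neighborhoods.
\item For two levels we obtain explicit rates, which exceed the limit of the volume argument in a specified range (Theorem \ref{two}).
\item If the second level has rate $R_B\in(0,1)$ and relative distance zero, the first level can have positive rate exactly when its relative distance $\delta_A$ is below an explicit number $\delta^*(R_B)$. For fixed $R_B$, its optimal rate is then of order $(\delta^*(R_B)-\delta_A)^2$ (Theorem \ref{tight}). Theorem \ref{tree} attains the corresponding threshold for any number of levels (Theorem \ref{multi}).
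\item If all rates and the largest relative distance are positive, UEP asymptotically improves on TS, whatever component codes TS uses (Theorem \ref{ts}). This removes both the parameter conditions and the restriction to GV components in \cite[Thm.~4.1]{Yao}.
\end{enumerate}
The full texts of \cite{BZZPP,Katsman,KLWY,BP} were not available to us, so we do not compare with their formulas term by term. We compare instead with upper limits valid for all volume arguments, all linear codes and all TS codes. The threshold in item 3 is optimal among all codes.

We write $a_i^j=(a_i,\dots,a_j)$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. Logarithms and information measures are to base 2, except for $\ln$. The Hamming distance between words or sets is $d_H$. The ball of radius $r$ about the origin of $\F^n$ is $\mathsf B_r$, and $V(n,r)=|\mathsf B_r|$. The function $h$ is the binary entropy on $[0,1/2]$, \emph{extended by $h(x)=1$ for $x\ge1/2$}. It is concave, and $V(n,\lfloor xn\rfloor)=2^{nh(x)+o(n)}$. Its inverse takes values in $[0,1/2]$. The binary divergence is $\KL(p\|q)$.

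Section \ref{s2} collects definitions and known bounds, and Section \ref{s3} proves the new bounds and their tightness. Section \ref{s4} treats TS, Section \ref{s5} gives numerical values, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}
\begin{definition}
Let $d_1\ge\dots\ge d_m\ge1$ be integers and let $\mathcal A_i$ be a message set of size $A_i$. An $(A_1^m,d_1^m)$ UEP code of length $n$ is a map $C:\mathcal A_1\times\dots\times\mathcal A_m\to\F^n$ such that $d_H(C(\bm a),C(\bm a'))\ge d_i$ whenever $a_i\ne a_i'$.

A pair $(\bm R,\bm\delta)$ with $\delta_1\ge\dots\ge\delta_m\ge0$ is \emph{achievable} if some sequence of UEP codes with lengths $n\to\infty$ has $\liminf\frac1n\log A_i\ge R_i$ and $\liminf d_i/n\ge\delta_i$ for all $i$.
\end{definition}

The achievable pairs form a closed set, by a diagonal argument. Since the $d_i$ are ordered, it suffices to check the distance condition at the first index where two messages differ.

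For $m=2$ we write $A,B,d_A,d_B$ for the parameters. The $B$ codewords sharing a first message form a \emph{cloud}. Let $R_A^*(\delta_A,\delta_B,R_B)$ be the supremum of the achievable $R_A$, taken to be $0$ if there is none.

\begin{lemma}[GV bound for UEP codes {\cite[Thm.~3.1]{Yao}}]\label{yao}
A set $W\subset\F^n$ contains an $(A_1^m,d_1^m)$ UEP code if
\[
|W|>\sum_{i=1}^m(A_i-1)\Big(\prod_{j>i}A_j\Big)V(n,d_i-1).
\]
\end{lemma}

\begin{lemma}[Harper \cite{Harper}]\label{harper}
If $D\subset\F^n$ and $|D|\ge V(n,k)$, then $|D+\mathsf B_r|\ge V(n,k+r)$.
\end{lemma}

By a \emph{volume argument} we mean one that guarantees $2^{n+o(n)}/E$ clouds, where $E$ is an upper bound on the size of the $(d_A-1)$-neighborhood of a cloud. By Lemma \ref{harper}, whatever the shape of the clouds, it cannot give a rate above
\begin{equation}\label{vol}
R_{\rm vol}(\delta_A,R_B):=1-h\big(\delta_A+h^{-1}(R_B)\big).
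\end{equation}
The exponents of the explicit two-level bounds proved in \cite{Yao} are at most the largest of
\begin{equation}\label{old}
\big(1-R_B-h(\delta_A)\big)_+,\qquad 1-h\Big(\delta_A+2h^{-1}\big(R_B+h(\delta_B)\big)\Big),
\end{equation}
and the rate of TS with GV components.\footnote{For the packing number $M_S$ of \cite{Yao} we use the lower estimate $2^n/V(n,2r_S)$ in (19) of that paper. The value $2^n/V(n,r_S)$ in its simulation section is the upper estimate.} All three come from volume arguments, so none exceeds \eqref{vol}.

An \emph{$n$-type} is a distribution whose probabilities are multiples of $1/n$.
\begin{lemma}[Method of types {\cite[Ch.~2]{CK}}]\label{types}
There are at most $(n+1)^L$ $n$-types on an alphabet of size $L$. Let $(U,U')$ be distributed according to an $n$-type on a product alphabet of size at most $L$, and let $\bm u$ have the type of $U$. The number of $\bm u'$ such that $(\bm u,\bm u')$ has the type of $(U,U')$ lies between $(n+1)^{-L}2^{nH(U'|U)}$ and $2^{nH(U'|U)}$.
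\end{lemma}

\section{Main Results}\label{s3}
Section \ref{s3a} proves the two multi-level bounds. Section \ref{s3b} evaluates the second of them for two levels. Section \ref{s3c} gives matching converse bounds when the last level has relative distance zero.

\subsection{Bounds for Multi-level Protection}\label{s3a}
We first confine each group of codewords to a translate of a prescribed set. The translate is found by averaging, as in the Elias--Bassalygo argument.

\begin{theorem}\label{greedy}
Let $D_1,\dots,D_m\subset\F^n$ be nonempty, and put
\[
E_i=\min\Big\{\Big(\prod_{j>i}A_j\Big)V(n,d_i-1),\ |D_i+\mathsf B_{d_i-1}|\Big\}.
\]
A set $W\subset\F^n$ contains an $(A_1^m,d_1^m)$ UEP code if
\begin{equation}\label{greedycond}
|W|>\sum_{i=1}^m(A_i-1)E_i\prod_{j<i}\frac{2^n}{|D_j|}.
\end{equation}
\end{theorem}
\pf Put $S_{m+1}=0$ and $S_i=(A_i-1)E_i+2^nS_{i+1}/|D_i|$, so that $S_1$ is the right side of \eqref{greedycond}. We show by downward induction that any $W$ with $|W|>S_i$ contains a code for levels $i,\dots,m$. For $i=m+1$ such a code is a single point.

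Suppose that fewer than $A_i$ codes for levels $i+1,\dots,m$ have been placed in $W$, each inside a translate of $D_i$. Each has at most $E_i$ points within distance $d_i-1$. Removing these points leaves a set $W'$ with $|W'|>2^nS_{i+1}/|D_i|$. The average of $|W'\cap(z+D_i)|$ over $z\in\F^n$ then exceeds $S_{i+1}$, so one of these intersections contains a further code. After $A_i$ steps we have the required code. \e

\begin{remark}
The choice $D_i=\F^n$ gives Lemma \ref{yao}. Balls of radii $\lfloor\rho_in\rfloor$ show that $(\bm R,\bm\delta)$ is achievable if
\[
R_i+h(\rho_i+\delta_i)+\sum_{j<i}\big(1-h(\rho_j)\big)<1\quad\text{for all }i.
\]
For $m=2$ and $\rho_2=0$ this removes the factor 2 in \eqref{old}, and it reaches \eqref{vol} when $\delta_B=0$.
\end{remark}

To pass \eqref{vol}, we must let the neighborhoods overlap heavily. Let $P$ be a distribution of $U_0^m$ on finite alphabets $\mathcal U_0,\dots,\mathcal U_m$, where $\mathcal U_m=\F$. For $\bm R\ge0$ and $1\le i\le m$, let $\mathcal Q_i(P,\bm R)$ be the set of joint laws of $(U_0^m,\tilde U_i^m)$ under which both $U_0^m$ and $(U_0^{i-1},\tilde U_i^m)$ have law $P$ and
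\begin{equation}\label{constraints}
I(U_i^m;\tilde U_i^j\mid U_0^{i-1})\vee I(\tilde U_i^m;U_i^j\mid U_0^{i-1})\le R_i+\dots+R_j,\qquad i\le j\le m.
\end{equation}
This set is compact and contains the conditionally independent coupling. Define
\[
\Delta_i(P,\bm R)=\min_{\mathcal Q_i(P,\bm R)}\P(U_m\ne\tilde U_m).
\]
For fixed alphabets, $\Delta_i$ is lower semicontinuous. Indeed, if $(P_k,\bm R_k)\to(P,\bm R)$, then every limit point of the minimizers lies in $\mathcal Q_i(P,\bm R)$, by continuity of mutual information.

\begin{theorem}\label{tree}
Let $P$ be an $n$-type and $L=\prod_i|\mathcal U_i|$. Put $R_i=\frac1n\log A_i$ and $\epsilon_n=(2L^2\log(n+1)+4m)/n$. An $(A_1^m,d_1^m)$ UEP code of length $n$ exists if
\[
d_i\le n\Delta_i(P,\bm R+\epsilon_n\bm 1)\quad\text{for all }i.
\]
Consequently, $(\bm R,\bm\delta)$ is achievable if some distribution $P$ satisfies $\Delta_i(P,\bm R)\ge\delta_i$ and $\Delta_i(P,\bm R)>0$ for all $i$.
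\end{theorem}
\pf Take a rooted tree of depth $m$ in which each node at depth $i-1$ has $2A_i$ children.
\begin{enumerate}
\item \emph{Labels.} Label the root by a word $\bm u_0$ of the type of $U_0$. Suppose a node at depth $i-1$ has labels $\bm u_0^{i-1}$ along its path. Label its children independently and uniformly by words $\bm u_i$ such that $\bm u_0^i$ has the type of $U_0^i$.

\item \emph{Bad leaves.} Let $w$ be a leaf with path labels $\bm u_0^m$. Let $v$ be a node at depth $j$ whose last common ancestor with $w$ has depth $i-1<j$, and write its path labels as $(\bm u_0^{i-1},\tilde{\bm u}_i^j)$. Call $w$ \emph{bad} if, for some such $v$, the joint type of $(\bm u_0^m,\tilde{\bm u}_i^j)$ satisfies
\begin{equation}\label{bad}
I(U_i^m;\tilde U_i^j\mid U_0^{i-1})>R_i+\dots+R_j+\epsilon_n.
\end{equation}
Given $\bm u_0^m$, the tuple $\tilde{\bm u}_i^j$ is uniform on its conditional type class given $\bm u_0^{i-1}$. By Lemma \ref{types}, each possible joint type has probability at most
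\[
(n+1)^L2^{nH(\tilde U_i^j|U_0^m)-nH(\tilde U_i^j|U_0^{i-1})}=(n+1)^L2^{-nI(U_i^m;\tilde U_i^j|U_0^{i-1})}.
\]
There are at most $(n+1)^{L^2}$ joint types. Hence \eqref{bad} has probability at most $2^{-4m}2^{-n(R_i+\dots+R_j)}$ for a given $v$. For each pair $(i,j)$ there are at most $2^m2^{n(R_i+\dots+R_j)}$ nodes $v$. So $w$ is bad with probability at most $m^22^{-3m}\le2^{-m}$. Fix a labeling in which at most a fraction $2^{-m}$ of the leaves are bad.

\item \emph{Pruning.} Call an internal node bad if more than half of its children are bad. By induction, more than a fraction $2^{-(m-k)}$ of the leaves below a bad node at depth $k<m$ are bad. Thus the root is not bad. Starting from the root, keep $A_i$ children that are not bad at each retained node of depth $i-1$. The labels of the retained leaves define $C$.

\item \emph{Distances.} Consider two messages that first differ at index $i$. Neither leaf is bad, so the joint type of their path labels belongs to $\mathcal Q_i(P,\bm R+\epsilon_n\bm1)$. Their codewords are therefore at distance at least $d_i$.
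\end{enumerate}
For the last assertion, approximate $P$ by $n$-types, take $A_i=\lceil2^{nR_i}\rceil$ and use lower semicontinuity. \e

\begin{remark}
Constant $U_0^{m-1}$ and uniform $U_m$ give the conditions $R_i+\dots+R_m<1-h(\delta_i)$, the asymptotic form of Lemma \ref{yao}. The random ensemble and expurgation by types are standard \cite{Bergmans,KS,CK}. The closest precedent we know is \cite[Thm.~3]{AWM}, where one of the two constraints with $i=j=1$, $m=2$ occurs in an error exponent. Our estimates below use both constraints together.
\end{remark}

\subsection{Explicit Bounds for Two-level Protection}\label{s3b}
For the rest of Section \ref{s3} we identify $\F$ with $\{\pm1\}$. For $R\in(0,1)$, define $\beta=\beta(R)>0$ and $\delta^*(R)$ by
\begin{equation}\label{dstar}
R=\int_0^1h\Big(\frac{1-\tanh\beta z}{2}\Big)dz,\qquad \delta^*(R)=\int_0^1z\tanh(\beta z)\,dz.
\end{equation}
The first integral decreases strictly and continuously from 1 to 0 as $\beta$ grows. Hence $\beta$ and $\delta^*$ are well defined and continuous.

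\begin{theorem}\label{two}
Let $\delta_A>0$, $0\le\delta_B\le\delta_A$, $R_B>0$ and $R:=R_B+h(\delta_B)<1$. Put $\rho=h^{-1}(R)$ and $\tau=\rho+\delta_A$, and write $R_A^*=R_A^*(\delta_A,\delta_B,R_B)$.
\begin{enumerate}
\item[(a)] $R_A^*\ge1-h(\tau)$.
\item[(b)] The inequality in (a) is strict if $\tau<1/2$ and
\begin{equation}\label{crit}
\frac{h'(\tau)}{h'(\rho)}<\frac{(1-\rho)\tau}{2-\tau}+\frac{\rho(1-\tau)}{1+\tau}.
\end{equation}
\item[(c)] If $\delta_A<\delta^*(R)$, then
\[
R_A^*\ge\KL\Big(\frac{1+\delta_A}2\Big\|\frac{1+\delta^*(R)}2\Big)\ge\frac{(\delta^*(R)-\delta_A)^2}{2\ln2}.
\]
\end{enumerate}
\end{theorem}

Part (a) is the natural volume bound for clouds in balls, and we claim no priority for it. Parts (b) and (c) are the ones that pass \eqref{vol}. They rest on the following consequence of Theorem \ref{tree}.

\begin{proposition}\label{test}
In the setting of Theorem \ref{two}, let $U$ take finitely many values, and let $X\in\{\pm1\}$ satisfy $H(X|U)\ge R$. Let $G$ be a real function such that
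\begin{equation}\label{G}
G(u,x,\tilde u)+G(\tilde u,\tilde x,u)\le2\cdot\mathbf 1\{x\ne\tilde x\}\quad\text{for all }u,x,\tilde u,\tilde x.
\end{equation}
Suppose that $I(U,X;\tilde U)\ge J$ for every coupling in which $\tilde U$ has the law of $U$ and $\E G(U,X,\tilde U)\le\delta_A$. Then $R_A^*\ge J$.
\end{proposition}
\pf We may assume $J>0$. Take $U_0$ constant, $(U_1,U_2)=(U,X)$, $0<R_1<J$ and $0<R_2<R_B$.

For a law in $\mathcal Q_1$, both $I(U,X;\tilde U)$ and $I(\tilde U,\tilde X;U)$ are below $J$. So both $\E G(U,X,\tilde U)$ and $\E G(\tilde U,\tilde X,U)$ exceed $\delta_A$, and \eqref{G} gives $\P(X\ne\tilde X)>\delta_A$.

For a law in $\mathcal Q_2$, Fano's inequality gives $R_2\ge I(X;\tilde X|U)\ge R-h(\P(X\ne\tilde X))$. So $\P(X\ne\tilde X)>\delta_B$. Apply Theorem \ref{tree} and let $(R_1,R_2)\to(J,R_B)$. \e

\smallskip
\noindent\textbf{Proof of Theorem \ref{two}: }Parts (a) and (b) are proved in the Appendix. For (c), let $Z$ be uniform on $[-1,1]$ and let $\E[X|Z]=\tanh\beta Z$, where $\beta=\beta(R)$. Split $[-1,1]$ into $k$ equal intervals, numbered from left to right, and let $U$ be the index of the one containing $Z$. Then $H(X|U)\ge H(X|Z)=R$. The function $G(u,x,\tilde u)=x\sgn(u-\tilde u)$ satisfies \eqref{G}.

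Let $\delta^{(k)}$ be the mean of $G$ when $\tilde U$ is independent of $(U,X)$. For an independent copy $\tilde Z$ of $Z$,
\begin{equation}\label{gini}
\E[X\sgn(Z-\tilde Z)]=\E[Z\tanh\beta Z]=\delta^*(R).
\end{equation}
Hence $|\delta^{(k)}-\delta^*(R)|\le1/k$, and $\delta^{(k)}>\delta_A$ for large $k$.

Consider the randomized test that accepts $(u,x,\tilde u)$ with probability $(1+G)/2$. For any coupling with $\E G\le\delta_A$, data processing gives
\[
I(U,X;\tilde U)\ge\KL\Big(\frac{1+\E G}2\Big\|\frac{1+\delta^{(k)}}2\Big)\ge\KL\Big(\frac{1+\delta_A}2\Big\|\frac{1+\delta^{(k)}}2\Big).
\]
Apply Proposition \ref{test} and let $k\to\infty$. The second inequality in (c) is Pinsker's. \e

\subsection{Tightness of the Bounds}\label{s3c}
Fix $R\in(0,1)$ and $\beta=\beta(R)$. Let $g:[-1,1]\to[-1,1]$ be the odd function with $g(y)=\min\{1,\beta^{-1}\artanh y\}$ for $y\ge0$. Put
\begin{equation}\label{c}
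c(R)=\frac14\int_0^{1/2}\Big[\big(1-g(y)\big)^2-\big(1-g(y+\tfrac12)\big)^2\Big]dy.
\end{equation}
The integrand is nonnegative, and it is positive near $0$. So $c(R)>0$, and $c$ is continuous in $R$.

\begin{theorem}\label{tight}
For every $R_B\in(0,1)$ and $\delta_A>0$,
\[
\frac{(\delta^*(R_B)-\delta_A)_+^2}{2\ln2}\le R_A^*(\delta_A,0,R_B)\le\frac{(\delta^*(R_B)-\delta_A)_+^2}{c(R_B)^2}.
\]
In particular, $R_A^*(\delta_A,0,R_B)>0$ if and only if $\delta_A<\delta^*(R_B)$.
\end{theorem}

The lower bound is Theorem \ref{two}(c). For the upper bound we generate every cloud one coordinate at a time from real-valued noise, and then average distances as in the Plotkin and Elias bounds. Coordinate-wise coupling is Marton's method \cite{Marton}. Couplings between the discrete cube and the uniform measure on $[-1,1]^n$ are also used in \cite{Augeri}. We begin with one coordinate.

\begin{proposition}\label{one}
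Let $Y$ be uniform on $[-1,1]$, and put $\varphi(\mu)=\frac12\E(\sgn(Y+\mu)-g(Y))^2$ for $|\mu|\le1$. Then
\begin{equation}\label{phi}
\varphi(\mu)\le\delta^*(R)+\frac{\ln2}{\beta}\Big[R-h\Big(\frac{1-|\mu|}2\Big)\Big].
\end{equation}
Moreover, $\delta^*(R)>\frac12-h^{-1}(R)$.
\end{proposition}
\pf Since $g$ is odd, $\E[\sgn(Y+\mu)g(Y)]=\int_{|\mu|}^1g$. Therefore
\begin{equation}\label{phi2}
\varphi(\mu)-\varphi(0)=\int_0^{|\mu|}g(y)\,dy\le\frac1\beta\int_0^{|\mu|}\artanh y\,dy=\frac{\ln2}\beta\Big[1-h\Big(\frac{1-|\mu|}2\Big)\Big],
\end{equation}
with equality for $|\mu|\le\tanh\beta$.

Let $M,\tilde M\in[-1,1]$ be i.i.d.\ and independent of $Y$. Put $X=\sgn(Y+M)$ and $\tilde X=\sgn(Y+\tilde M)$. These are conditionally i.i.d.\ given $Y$, so
\begin{equation}\label{var}
\tfrac12\E|M-\tilde M|=\P(X\ne\tilde X)=\tfrac12\E\big(X-\E[X|Y]\big)^2\le\E\varphi(M).
\end{equation}
Equality holds exactly when $\E[X|Y]=g(Y)$ almost surely.

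Take $M=\tanh\beta Z$ with $Z$ uniform on $[-1,1]$. Then $X=\sgn(Z+\beta^{-1}\artanh Y)$, so $\E[X|Y]=g(Y)$. The left side of \eqref{var} is $\E[M\sgn(Z-\tilde Z)]=\delta^*(R)$, as in \eqref{gini}. Equality in \eqref{phi2} now gives $\delta^*(R)=\varphi(0)+\beta^{-1}(1-R)\ln2$. Substituting this in \eqref{phi2} proves \eqref{phi}.

Next take $M=\pm(1-2h^{-1}(R))$ with equal probabilities. The left side of \eqref{var} is $\frac12-h^{-1}(R)$, and $\E\varphi(M)\le\delta^*(R)$ by \eqref{phi}. The inequality in \eqref{var} is strict, because $\E[X|Y]$ takes only the values $0,\pm1$. \e

\begin{proposition}\label{conv}
Every two-level UEP code of length $n$ with $B\ge2^{nR}$ satisfies, for all $\kappa\in[0,1]$,
\[
\frac{d_A}n\left(1-\sqrt{\frac{(1+\kappa^2/2)^n}{A}}\right)\le\delta^*(R)-\kappa\,c(R).
\]
\end{proposition}
\pf All densities are relative to the uniform probability measure on $[-1,1]$ or $[-1,1]^n$. Let $f$ be the density equal to $1$ on $[-1,0)$, to $1-\kappa$ on $[0,\frac12)$ and to $1+\kappa$ on $[\frac12,1]$.
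\begin{enumerate}
\item \emph{Generating a codeword.} Choose the first message $a$ uniformly. For $t=1,\dots,n$, let $M_t$ be the mean of the $t$-th symbol among the words of cloud $a$ that begin with $X_1^{t-1}$. Put $s_t=1$ if $M_t\ge0$ and $s_t=-1$ otherwise. Draw $Y_t$ with density $y\mapsto f(s_ty)$, and set $X_t=\sgn(Y_t+M_t)$.

Compared with the uniform law, this density only moves mass within the half-interval $\{s_ty>0\}$, on which $X_t=s_t$. So the conditional mean of $X_t$ is $M_t$, and $\bm X$ is uniform on cloud $a$.

\item \emph{Distance to $g(\bm Y)$.} By \eqref{c} and the oddness of $g$,
\[
\tfrac12\E\big[(X_t-g(Y_t))^2\mid a,Y_1^{t-1}\big]=\varphi(M_t)-\kappa c(R).
\]
The chain rule gives $\sum_t\E h((1-|M_t|)/2)=\log B\ge nR$. By \eqref{phi},
\begin{equation}\label{near}
\tfrac12\sum_t\E(X_t-g(Y_t))^2\le n\big(\delta^*(R)-\kappa c(R)\big).
\end{equation}

\item \emph{A second codeword.} Let $(\tilde a,\tilde{\bm X})$ be a conditionally independent copy of $(a,\bm X)$ given $\bm Y$. Then
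\[
d_A\P(a\ne\tilde a)\le\E d_H(\bm X,\tilde{\bm X})=\tfrac12\sum_t\E\big(X_t-\E[X_t|\bm Y]\big)^2,
\]
and the last expression is at most the left side of \eqref{near}.

\item \emph{The probability that $a=\tilde a$.} Given $a$, each $s_t$ is a function of $Y_1^{t-1}$, and $\bm Y$ has density $F_a(\bm y)=\prod_tf(s_ty_t)$. Let $\bar F=A^{-1}\sum_aF_a$ be the density of $\bm Y$. Each factor $f(s_tY_t)$ has conditional mean $1+\kappa^2/2$ given the past. Hence $\E F_a(\bm Y)=(1+\kappa^2/2)^n$. Also $\E[1/\bar F(\bm Y)]\le1$. Using $p\le\sqrt p$ for $p\in[0,1]$ and then Cauchy--Schwarz,
\[
\P(a=\tilde a)=\E\frac{F_a(\bm Y)}{A\bar F(\bm Y)}\le\E\sqrt{\frac{F_a(\bm Y)}{A\bar F(\bm Y)}}\le\sqrt{\frac{(1+\kappa^2/2)^n}A}.
\]
\end{enumerate}
Steps 2--4 together give the claim. \e

\smallskip
\noindent\textbf{Proof of Theorem \ref{tight}: }Only the upper bound remains. Let $R_A\in(0,1]$ be achievable and take $\kappa=\sqrt{R_A}$. Since $\kappa^2/2<R_A\ln2$, the square root in Proposition \ref{conv} tends to zero. Thus $\delta_A\le\delta^*(R)-c(R)\sqrt{R_A}$ for every $R\in(0,R_B)$. Let $R\to R_B$. \e

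\begin{remark}\label{beyond}
For $\delta_B=0$, the rate in Theorem \ref{two}(a) equals $R_{\rm vol}$. So $R_A^*>R_{\rm vol}$ whenever part (b) applies. The same holds for
\[
\tfrac12-h^{-1}(R_B)\le\delta_A<\delta^*(R_B),
\]
where $R_{\rm vol}=0$. By Proposition \ref{one}, this interval is nonempty for every $R_B\in(0,1)$. Each of these strict gains persists for sufficiently small $\delta_B>0$, by the last paragraph of the Appendix and the continuity of $\delta^*$, respectively.
\end{remark}

With more levels we have no closed formula for the threshold, but Theorem \ref{tree} still attains it.

\begin{theorem}\label{multi}
Let $m\ge2$, $R>0$ and $\delta_1\ge\dots\ge\delta_{m-1}>0$. Suppose a sequence of UEP codes has $\liminf\frac1n\log A_m\ge R$ and, for each $i<m$, has $\liminf d_i/n\ge\delta_i$ and $A_i\to\infty$, however slowly. Then for every $0<\epsilon<\min\{R,\delta_{m-1}\}$ there are $P$ and $\eta>0$ such that $\bm R=(\eta,\dots,\eta,R-\epsilon)$ satisfies
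\[
\Delta_i(P,\bm R)>\delta_i-\epsilon\quad(i<m),\qquad\Delta_m(P,\bm R)>0.
\]
\end{theorem}
\pf Fix one code in the sequence with $\frac1n\log A_m>R-\epsilon$ and $(1-1/A_i)d_i/n>\delta_i-\epsilon$ for all $i<m$. For each $\bm a=a_1^{m-1}$, generate a uniform codeword $\bm X_{\bm a}$ with this message prefix, as in step 1 above with $\kappa=0$. Use the same i.i.d.\ uniform $Y_1^n$ for all $\bm a$, and denote the conditional means by $M_{\bm a,t}$.

Let $T$ be uniform on $\{1,\dots,n\}$ and let $U_i$ be uniform on $\mathcal A_i$ for $1\le i<m$, all independent of each other and of $Y_1^n$. Let $U_0$ consist of $T$ and the first $T-1$ symbols of all the words $\bm X_{\bm a}$. Let $U_m$ be the $T$-th symbol of $\bm X_{\bm a}$ for $\bm a=U_1^{m-1}$. This defines $P$ on finite alphabets, with
\[
\E[U_m|U_0^{m-1}]=M_{\bm a,T},\qquad H(U_m|U_0^{m-1})=\tfrac1n\log A_m>R-\epsilon.
\]
The entropy inequality rules out $U_m=\tilde U_m$ almost surely in $\mathcal Q_m$. So $\Delta_m>0$.

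Now let $i<m$ and first take $\eta=0$. Consider a law in $\mathcal Q_i$ and put $\tilde{\bm a}=(U_1^{i-1},\tilde U_i^{m-1})$. Both mutual informations in \eqref{constraints} vanish for $j=m-1$. Hence $\tilde U_i^{m-1}$ is uniform and independent of $U_0^{m-1}$. Moreover, given $(U_0,\bm a,\tilde{\bm a})$, the means of $U_m$ and $\tilde U_m$ are $M_{\bm a,T}$ and $M_{\tilde{\bm a},T}$. Therefore
\[
\P(U_m\ne\tilde U_m)\ge\tfrac12\E|M_{\bm a,T}-M_{\tilde{\bm a},T}|=\tfrac1n\E d_H(\bm X_{\bm a},\bm X_{\tilde{\bm a}})\ge\Big(1-\frac1{A_i}\Big)\frac{d_i}n.
\]
In the third expression the messages are drawn independently of $Y_1^n$, and the equality holds because all words use the same $Y_t$. Thus $\Delta_i>\delta_i-\epsilon$ at $\eta=0$. By lower semicontinuity this remains true for small $\eta>0$. \e

\section{Comparison between UEP and Time-sharing}\label{s4}
\subsection{Time-sharing codes}
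A TS code of length $n=n_1+\dots+n_m$ concatenates the outputs of $m$ encoders $C_i:\mathcal A_i\to\F^{n_i}$, where $C_i$ has minimum distance at least $d_i$. Throughout this section $m\ge2$ and every $A_i\ge2$.

The optimal rate of binary codes is unknown, so we cannot compare with the best TS codes by evaluating a formula. We modify an arbitrary TS code instead. Part of the first block is deleted, and the lost distance is restored by letting the deleted symbols select the codebook of the second block. The idea of restoring distance with an auxiliary code is that of Construction X \cite{SRC}.

\begin{lemma}\label{merge}
Given a TS code, let $1\le s\le n_1$ and $r\ge0$ be integers with $d_1-2r\ge d_2$. Suppose that $K$ balls of radius $r$ cover $\F^s$. Suppose also that $\Gamma_1,\dots,\Gamma_K\subset\F^{n'}$ are codes of size $A_2'$ and minimum distance at least $d_2$, with $d_H(\Gamma_k,\Gamma_l)\ge s$ for $k\ne l$. Then there is a UEP code of length $n-s-n_2+n'$ with sizes $(A_1,A_2',A_3^m)$ and distances $(d_1-2r,d_2^m)$.
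\end{lemma}
\pf Let $k(a_1)$ be the index of a ball containing the last $s$ symbols of $C_1(a_1)$. Delete these symbols, and use the $a_2$-th word of $\Gamma_{k(a_1)}$ as the second block. Keep the other blocks.

Let $a_1\ne a_1'$. If $k(a_1)=k(a_1')$, the deletion loses distance at most $2r$. Otherwise it loses at most $s$, and the second block contributes at least $s$. So the distance is at least $d_1-2r$. Messages that first differ at an index $i\ge2$ have distance at least $d_i$ in block $i$. \e

\subsection{Gain over arbitrary component codes}
\begin{proposition}\label{short}
Given a TS code of length $n$ with $A_2\ge3$, there is a UEP code of length $n-\lfloor(d_2-1)/4\rfloor$ with the same distances and with sizes $(A_1,\lceil A_2/2\rceil,A_3^m)$.
\end{proposition}
\pf Put $s=\lfloor(d_2-1)/4\rfloor$. We may assume $s\ge1$, and we have $s\le d_1\le n_1$. The pairwise distances of three words of $C_2$ sum to at most $2n_2$. So $3d_2\le2n_2$, and $2s\le n_2/3$.

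For $j+1\le n_2/3$ we have $\binom{n_2}{j+1}\ge2\binom{n_2}j$, and hence $V(n_2,j+1)\ge2V(n_2,j)$. Together with the Hamming bound for $C_2$, this gives
\[
2^sA_2V(n_2,s-1)\le\tfrac12A_2V(n_2,2s)\le2^{n_2-1}.
\]
Choose $\Gamma_1,\dots,\Gamma_{2^s}$ in turn. At each stage, at most half of $\F^{n_2}$ lies within distance $s-1$ of the codes already chosen. By averaging, some translate of $C_2$ has at least $\lceil A_2/2\rceil$ words outside this region. Take that many of them as the next code. Finally apply Lemma \ref{merge} with $r=0$, $K=2^s$ and $n'=n_2$. \e

\begin{theorem}\label{ts}
Let $m\ge2$, $\delta_1>0$ and $R_i>0$ for all $i$. If $(\bm R,\bm\delta)$ is achieved by TS codes, then $(\omega\bm R,\omega\bm\delta)$ is achieved by UEP codes for some $\omega>1$. If $\delta_2>0$, one can take $\omega=(1-\delta_2/4)^{-1}$.
\end{theorem}
\pf For $\delta_2>0$ this follows from Proposition \ref{short}. Let $\delta_2=0$, so that we may take $d_2=\dots=d_m=1$. Since $h(\gamma)/\gamma\to\infty$ as $\gamma\to0$, we can fix $\gamma\in(0,1/2)$ with
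\begin{equation}\label{gamma}
\delta_1h(\gamma)>4\gamma.
\end{equation}
For $0<\sigma<\delta_1$ put $\nu=R_2+\sigma(1-h(\gamma)/2)$ and $\rho=h^{-1}(R_2/\nu)$. As $\sigma\to0$ we have $\rho\to1/2$. Fix $\sigma$ so small that $h'(\rho)<h(\gamma)/2$.

Let $s=\lfloor\sigma n\rfloor$, $r=\lfloor\gamma s\rfloor$, $n'=\lceil\nu n\rceil$ and $A_2'=\lfloor2^{nR_2}\rfloor$. For large $n$ we have $s<d_1\le n_1$ and $d_1-2r\ge1$. The space $\F^s$ can be covered by
\[
K=\lceil s2^s/V(s,r)\rceil=2^{\sigma(1-h(\gamma))n+o(n)}
\]
balls of radius $r$, since $K$ random balls leave at most $2^se^{-s}<1$ points uncovered on average.

To obtain the codes $\Gamma_k$, apply Theorem \ref{greedy} to $W=\F^{n'}$ with sizes $(K,A_2')$ and distances $(s,1)$. Take $D_2=\{0\}$, and let $D_1$ be the smallest ball with at least $2A_2'$ points. Its radius is $(\rho+o(1))n'$. The second term of \eqref{greedycond} is less than $2^{n'-1}$. By concavity of $h$, the logarithm of the first term, divided by $n$, is at most $o(1)$ plus
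\[
\sigma(1-h(\gamma))+\nu h(\rho+\sigma/\nu)\le\sigma(1-h(\gamma))+R_2+\sigma h'(\rho)<\nu.
\]
So \eqref{greedycond} holds for large $n$, and the $K$ clouds serve as the $\Gamma_k$.

Now apply Lemma \ref{merge}. Since $n_2\ge nR_2-o(n)$, the new length is at most $(1-\sigma h(\gamma)/2+o(1))n$. The new rates are thus asymptotically at least $R_i/(1-\sigma h(\gamma)/2)$. The first relative distance is asymptotically at least
\[
\frac{\delta_1-2\gamma\sigma}{1-\sigma h(\gamma)/2},
\]
which exceeds $\delta_1$ by \eqref{gamma}. \e

\begin{remark}\label{lin}
A two-level TS code contains an ordinary code of size $A$, distance $d_A$ and length at most $n-\log B$. A linear UEP code yields one as well: take from each cloud the word that vanishes on an information set of the zero cloud, and delete that set. By the Plotkin bound, both classes need $\delta_A\le(1-R_B)/2$ when $R_A>0$.

Now let $\delta_A=\frac12-\epsilon$, $\delta_B=0$ and $R_A>0$. TS and linear codes allow only $R_B\le2\epsilon$, and volume arguments only $R_B\le h(\epsilon)$. By Theorem \ref{tight}, the true supremum of $R_B$ is $\Theta(\sqrt\epsilon)$ as $\epsilon\to0$. Indeed, substituting $x=\beta z$ in \eqref{dstar} shows that $\beta R$ and $\beta^2(\frac12-\delta^*(R))$ tend to positive constants as $\beta\to\infty$.
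\end{remark}

\section{Numerical Results}\label{s5}
Table \ref{tab} lists, for $\delta_B=0$, the distance $\delta_A$ at which each bound on $R_A$ reaches zero. The entries are rounded values of the formulas above, and no proof depends on them.

\begin{table}[h]
\centering
\caption{Supremum of $\delta_A$ with positive $R_A$ when $\delta_B=0$}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$R_B$&First bound in \eqref{old}&Second bound in \eqref{old}&TS or linear&Volume limit \eqref{vol}&$\delta^*(R_B)$ (optimal)\\
\hline
0.10&0.316&0.474&0.450&0.487&0.497\\
0.25&0.215&0.417&0.375&0.458&0.482\\
0.50&0.110&0.280&0.250&0.390&0.426\\
0.75&0.042&0.071&0.125&0.285&0.322\\
0.90&0.013&--&0.050&0.184&0.210\\
\hline
\end{tabular}
\end{table}

The gain over \eqref{vol} is not confined to distances near the threshold. For $R_B=0.5$ and $\delta_B=0$, condition \eqref{crit} holds when $\delta_A\ge0.27$ and $\tau<1/2$. So the volume limit is exceeded throughout $0.27\le\delta_A<\delta^*(0.5)\approx0.426$.

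For a positive $\delta_B$, take the example $R_B=0.5$, $\delta_B=0.01$ of \cite{Yao}. At $\delta_A=0.1$ the two rates in \eqref{old} are $0.031$ and $0.044$, and TS with GV components gives $0.092$. Theorem \ref{two}(a) gives $0.207$. All three earlier rates vanish for $\delta_A\ge0.223$. Theorem \ref{two}(c) remains positive up to $\delta_A=0.398$, beyond the volume limit $0.390$.

\section{Conclusion}\label{s6}
We have strengthened the multi-level GV bound for binary UEP codes and shown that the volume argument is not asymptotically tight for this problem. When the last level has relative distance zero, the superposition bound reaches the exact threshold for positive rates. For two levels it also gives the correct order of the rate near that threshold. TS is asymptotically suboptimal whenever all rates and the largest relative distance are positive.

We have not determined the threshold for $\delta_B>0$. When $0<R_B<1-h(\delta_B)$ and $\delta_B<\delta^*(R_B+h(\delta_B))$, our results place it between $\delta^*(R_B+h(\delta_B))$ and $\delta^*(R_B)$. The sharp constant in Theorem \ref{tight} also remains open.

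\appendix[Proof of Theorem \ref{two}(a) and (b)]
We may assume $\tau<1/2$, since otherwise (a) is trivial. Put $\ell(x)=\ln\frac{1-x}x=h'(x)\ln2$ and $\lambda=\ell(\tau)>0$. For small $\epsilon\ge0$, define $\rho_\epsilon$ near $\rho$ by $h(\rho_\epsilon+\epsilon)+h(\rho_\epsilon-\epsilon)=2h(\rho)$. The implicit function theorem and Taylor's formula give
\begin{equation}\label{rhoe}
\rho_\epsilon=\rho+\frac{\epsilon^2}{2\rho(1-\rho)\ell(\rho)}+O(\epsilon^3).
\end{equation}
Let $U=(\theta,\zeta)$ be uniform on $\{\pm1\}^2$. Let $X=\theta N$, where $N\in\{\pm1\}$ and $\P(N=-1|U)=\rho_\epsilon+\epsilon\zeta$. Then $H(X|U)=R$. Set
\[
b_{-1}=\frac1{\rho(2-\tau)},\qquad b_{1}=-\frac1{(1-\rho)(1+\tau)},\qquad w_{-1}=\tau,\qquad w_1=1-\tau,
\]
so that $w_N=1/(1+e^{-\lambda N})$. Define
\[
G(u,x,\tilde u)=\begin{cases}\theta x,&\tilde\theta\ne\theta,\\ \epsilon\lambda^{-1}b_{\theta x}(\zeta-\tilde\zeta),&\tilde\theta=\theta.\end{cases}
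\]
The left side of \eqref{G} is $\theta(x-\tilde x)$ in the first case and $\epsilon\lambda^{-1}(b_{\theta x}-b_{\theta\tilde x})(\zeta-\tilde\zeta)$ in the second. Both vanish when $x=\tilde x$, and both are at most 2 for small $\epsilon$. So \eqref{G} holds.

Put $\Lambda(u,x)=\ln\big(\frac14\sum_{\tilde u}e^{-\lambda G(u,x,\tilde u)}\big)$. Apply the Gibbs variational inequality to the conditional law of $\tilde U$ given $(U,X)$. For every coupling with $\tilde U$ uniform and $\E G\le\delta_A$, it gives
\begin{equation}\label{dv}
I(U,X;\tilde U)\ln2\ge-\lambda\delta_A-\E\Lambda(U,X)=:J_\epsilon\ln2.
\end{equation}
By Proposition \ref{test}, $R_A^*\ge J_\epsilon$. It remains to expand $J_\epsilon$. We have
\begin{align*}
\Lambda(U,X)&=\ln\Big(\tfrac12e^{-\lambda N}+\tfrac14+\tfrac14e^{-2\epsilon b_N\zeta}\Big)
=-\ln(2w_N)+\ln\Big(1+\frac{w_N}2\big(e^{-2\epsilon b_N\zeta}-1\big)\Big)\\
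&=-\ln(2w_N)-\epsilon w_Nb_N\zeta+\frac{\epsilon^2}2w_N(2-w_N)b_N^2+O(\epsilon^3).
\end{align*}
With $\Omega=\frac{\tau}{\rho(2-\tau)}+\frac{1-\tau}{(1-\rho)(1+\tau)}$, the three expectations are
\begin{align*}
\E\ln(2w_N)&=(1-h(\tau))\ln2+\lambda(\tau-\rho_\epsilon),\\
\E[w_Nb_N\zeta]&=\epsilon\big(\tau b_{-1}-(1-\tau)b_1\big)=\epsilon\Omega,\\
\E[w_N(2-w_N)b_N^2]&=\Omega+O(\epsilon^2).
\end{align*}
Substituting in \eqref{dv}, and using \eqref{rhoe} and $\delta_A=\tau-\rho$, we get
\[
J_\epsilon\ln2=(1-h(\tau))\ln2+\frac{\epsilon^2}{2\rho(1-\rho)}\Big[\rho(1-\rho)\Omega-\frac{\ell(\tau)}{\ell(\rho)}\Big]+O(\epsilon^3).
\]
The choice $\epsilon=0$ proves (a). Condition \eqref{crit} says that the bracket is positive, so a small $\epsilon>0$ proves (b).

Finally, fix such an $\epsilon$ and keep $G$ and $\lambda$ fixed. The right side of \eqref{dv} is continuous in $\rho_\epsilon$. A slight increase of $\rho_\epsilon$ therefore preserves the strict gain and makes $H(X|U)>R$. Starting from $\delta_B=0$, this leaves room for a small $\delta_B>0$, as stated in Remark \ref{beyond}. \e

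\begin{thebibliography}{99}
\bibitem{MW} B. Masnick and J. Wolf, ``On linear unequal error protection codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 13, no. 4, 1967.
\bibitem{DR} L. A. Dunning and W. E. Robbins, ``Optimal encodings of linear block codes for unequal error protection,'' \emph{Inf. Control}, vol. 37, no. 2, 1978.
\bibitem{BK} I. Boyarinov and G. Katsman, ``Linear unequal error protection codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, no. 2, 1981.
\bibitem{BZZPP} L. A. Bassalygo, V. A. Zinov'ev, V. V. Zyablov, M. S. Pinsker, and G. Sh. Poltyrev, ``Bounds for codes with unequal protection of two sets of messages,'' \emph{Probl. Inf. Transm.}, vol. 15, no. 3, pp. 190--197, 1979.
\bibitem{Katsman} G. L. Katsman, ``Bounds on volume of linear codes with unequal information-symbol protection,'' \emph{Probl. Inf. Transm.}, vol. 16, 1980.
\bibitem{KLWY} T. Kasami, S. Lin, V. K. Wei, and S. Yamamura, ``Coding for the binary symmetric broadcast channel with two receivers,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
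\bibitem{BP} L. A. Bassalygo and M. S. Pinsker, ``A comment on the paper of Kasami, Lin, Wei, and Yamamura,'' \emph{Probl. Inf. Transm.}, vol. 24, no. 3, pp. 253--257, 1988.
\bibitem{BL} S. I. Bross and S. Litsyn, ``Improved upper bounds for codes with unequal error protection,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 7, 2006.
\bibitem{BS} S. Borade and S. Sanghavi, ``Some fundamental coding theoretic limits of unequal error protection,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{Bergmans} P. Bergmans, ``Random coding theorem for broadcast channels with degraded components,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{KS} J. K\"orner and A. Sgarro, ``Universally attainable error exponents for broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 26, 1980.
\bibitem{AWM} R. Averbuch, N. Weinberger, and N. Merhav, ``Expurgated bounds for the asymmetric broadcast channel,'' arXiv:1711.10299.
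\bibitem{JV} T. Jiang and A. Vardy, ``Asymptotic improvement of the Gilbert--Varshamov bound on the size of binary codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{YZ} C. Yuan and R. Zhu, ``A $\Theta(n)$-multiplicative improvement of the Gilbert--Varshamov bound for linear and quantum codes,'' arXiv:2611.16447.
\bibitem{Saglam} M. Saglam, ``Linear codes exceeding the Gilbert--Varshamov bound,'' arXiv:2612.08065.
\bibitem{Yao} L. Yao, S. Yuan, Y. Li, H. Zhang, J. Wang, G. Yan, and Z. Ma, ``Achievability bounds on unequal error protection codes,'' arXiv:2405.03288.
\bibitem{Harper} L. H. Harper, ``Optimal numberings and isoperimetric problems on graphs,'' \emph{J. Combin. Theory}, vol. 1, 1966.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
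\bibitem{Augeri} F. Augeri, ``A transportation approach to the mean-field approximation,'' arXiv:1903.08021.
\bibitem{SRC} N. J. A. Sloane, S. M. Reddy, and C.-L. Chen, ``New binary codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, 1972.
\end{thebibliography}
\end{document}
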